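# A short proof of the necessary optimality conditions for semi-strict minimizers of higher order in semi-infinite multi-objective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Yu's Karush–Kuhn–Tucker theorem for semi-strict minimizers of higher order in semi-infinite multi-objective problems with locally Lipschitz data. The theorem assumes that certain cones of subgradients are closed, and that either the generalized Abadie constraint qualification holds, or the generalized Guignard constraint qualification holds and the objectives are strictly differentiable. One nearest-point argument covers both cases, and no theorem of the alternative is needed. The proof also lowers the bound on the number of constraints in the multiplier rule from $n+1$ to $n$, the number of variables.

**MSC:** Primary 90C34; 90C29; secondary 49J52

**Keywords:** optimality conditions; multi-objective optimization; semi-infinite optimization; semi-strict minimizer; nearest point

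## 1 Introduction

A *semi-infinite multi-objective optimization* problem has finitely many objectives and an arbitrary family of constraints. A basic question is when a solution satisfies a Karush–Kuhn–Tucker condition in which every objective has a positive multiplier. For differentiable problems with finitely many constraints, Maeda [1] obtained such a condition from a generalized Guignard constraint qualification and Tucker's theorem of the alternative. Jiménez and Novo [2] developed theorems of the alternative for sublinear functions and applied them to directionally differentiable problems. Locally Lipschitz semi-infinite problems were studied by Kanzi [3]. For convex data, Goberna and Kanzi [4, Theorem 6] obtained positive multipliers under an Abadie-type condition when the subgradients of the objectives span the space. Kesarwani and Dutta [5] treated convex problems by the Charnes–Cooper scalarization.

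A second line of work concerns the strict minimizers of higher order, which Jiménez [6] introduced into vector optimization. Yu [7] defined the related *semi-strict* minimizers for semi-infinite problems. The main result of that paper, [7, Theorem 3.1], gives positive multipliers at such points under a closedness assumption and either of two constraint qualifications. Its proof has two parts. The first, [7, Lemma 3.3], shows that a system of inequalities is inconsistent. It argues separately for the two qualifications and uses triply indexed sequences for one of them. The second, [7, Lemma 3.2], is a Tucker-type theorem of the alternative for infinite systems, whose proof is omitted there. We know of no other proof of the theorem in this generality.

In this paper, we prove the theorem without either lemma. For each objective $f_i$, we add to its generalized gradient the cone generated by the subgradients of the other objectives and of the active constraints. Let $w$ be the point of this sum nearest to the origin. Then $-w$ lies in the linearizing cone, and under either set of hypotheses
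$$0\le f_i^0(\bar x,-w)\le-\|w\|^2 .$$
Hence $w=0$, and adding these relations over $i$ gives the multipliers. The only auxiliary facts are the basic properties of Clarke's generalized gradient and Carathéodory's theorem.

The individual devices are known, and our contribution is the direct route through them. Treating one objective at a time, with the others as constraints, is the method of Chankong and Haimes [8], applied to semi-infinite problems in [9]. The nearest point comes from the textbook proof of the separation theorem, and it also underlies multi-objective steepest descent [10]. Adding one relation per index to make all coefficients positive goes back to Tucker [11]. The estimate on tangent directions is a condensed form of [7, (3.6)]; see also [12, Lemma 2.1].

Section 2 fixes the notation and states the two auxiliary facts. Section 3 contains the theorem and its proof, followed by comments on the hypotheses. Section 4 concludes. The sufficient conditions in [7] are independent of this theorem and are not considered here.

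## 2 Notations and preliminaries

We work in $\mathbb R^n$ with the Euclidean inner product and norm. For $W\subseteq\mathbb R^n$, we write $\operatorname{cl}W$ for the closure and $\operatorname{co}W$ for the convex hull. The set $\operatorname{cone}W$ consists of the finite nonnegative combinations of points of $W$, the empty combination being $0$.

**Definition 2.1** The *tangent cone* $T(W;\bar x)$ is the set of $z\in\mathbb R^n$ for which there are $z^k\to z$ and $s_k\to0^+$ with $\bar x+s_kz^k\in W$ for all $k$.

This agrees with [7, Definition 2.1], on putting $s_k=1/t_k$ when $z\ne0$.

We call a real function $\varphi$ *Lipschitz at* $\bar x$ if it is defined and Lipschitz on a neighborhood of $\bar x$ (see Remark 3.3). In particular, for some $L>0$,
$$|\varphi(x)-\varphi(\bar x)|\le L\|x-\bar x\|\quad\text{for all $x$ near $\bar x$.}\tag{2.1}$$
Clarke's generalized directional derivative and generalized gradient are
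$$\varphi^0(\bar x,z)=\limsup_{y\to\bar x,\ s\to0^+}\frac{\varphi(y+sz)-\varphi(y)}{s},$$
$$\partial\varphi(\bar x)=\{\xi\in\mathbb R^n:\langle\xi,z\rangle\le\varphi^0(\bar x,z)\text{ for all }z\in\mathbb R^n\}.$$
The function is *strictly differentiable* at $\bar x$ if the upper limit is a limit for every $z$ and is linear in $z$.

**Lemma 2.1** (see [13, Proposition 2.1.2]) *If $\varphi$ is Lipschitz at $\bar x$, then $\partial\varphi(\bar x)$ is nonempty, convex and compact, and $\varphi^0(\bar x,z)=\max\{\langle\xi,z\rangle:\xi\in\partial\varphi(\bar x)\}$ for all $z$.*

**Lemma 2.2** (Carathéodory; see [14, Section 17]) *For $W\subseteq\mathbb R^n$, every point of $\operatorname{cone}W$ is a combination of at most $n$ points of $W$ with positive coefficients.*

Let $X\subseteq\mathbb R^n$ be convex, let $P=\{1,\dots,p\}$, and let $T$ be any index set. The problem under study is
$$\text{(P)}\qquad\text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le0\ \ (t\in T),\quad x\in X .$$
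Its feasible set is $\Omega$, and $\hat T(\bar x)=\{t\in T:g_t(\bar x)=0\}$ is the set of indices active at $\bar x\in\Omega$. Let $m$ be a positive integer.

**Definition 2.2** (see [7]) A point $\bar x\in\Omega$ is a *semi-strict minimizer of order $m$* for (P) if there are $c_1,\dots,c_p>0$ such that no $x\in\Omega$ satisfies
$$f_j(x)\le f_j(\bar x)+c_j\|x-\bar x\|^m\tag{2.2}$$
for all $j\in P$, with strict inequality for at least one $j$.

Fix such a point and such constants, and suppose that all $f_i$ and $g_t$ are Lipschitz at $\bar x$. For $i\in P$, put
$$Q^i=\{x\in\Omega:\text{(2.2) holds for all }j\ne i\},$$
$$A_i=\partial f_i(\bar x),\qquad B=\bigcup_{t\in\hat T(\bar x)}\partial g_t(\bar x),\qquad K_i=\operatorname{cone}\Big(B\cup\bigcup_{j\ne i}A_j\Big).$$

**Definition 2.3** (see [1, 7]) The *linearizing cone* at $\bar x$ is
$$C(\bar x)=\{z\in\mathbb R^n:\langle\xi,z\rangle\le0\text{ for all }\xi\in A_1\cup\dots\cup A_p\cup B\}.$$

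## 3 Necessary conditions

We first recall the two constraint qualifications.

**Definition 3.1** (see [7]) The *generalized Abadie constraint qualification* holds at $\bar x$ if $C(\bar x)\subseteq T(Q^i;\bar x)$ for all $i\in P$. The *generalized Guignard constraint qualification* holds at $\bar x$ if $C(\bar x)\subseteq\operatorname{cl}\operatorname{co}T(Q^i;\bar x)$ for all $i\in P$.

The following result is [7, Theorem 3.1], with $\nu\le n$ in place of $\nu\le n+1$.

**Theorem 3.1** *Let $\bar x$ be a semi-strict minimizer of order $m$ for* (P), *let all $f_i$ and $g_t$ be Lipschitz at $\bar x$, and let $K_i$ be closed for each $i\in P$. Assume one of the following:*

(a) *the generalized Abadie constraint qualification holds at $\bar x$;*

(b) *the generalized Guignard constraint qualification holds at $\bar x$, and each $f_i$ is strictly differentiable at $\bar x$.*

*Then there are $u_1,\dots,u_p>0$ with $\sum_{i=1}^pu_i=1$, an integer $\nu$ with $0\le\nu\le n$, indices $t_1,\dots,t_\nu\in\hat T(\bar x)$ and numbers $v_1,\dots,v_\nu>0$ such that*
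$$0\in\sum_{i=1}^pu_i\,\partial f_i(\bar x)+\sum_{l=1}^{\nu}v_l\,\partial g_{t_l}(\bar x).\tag{3.1}$$

*Proof* Fix $i\in P$. By Definition 2.2, $f_i\ge f_i(\bar x)$ on $Q^i$. Given $z\in T(Q^i;\bar x)$, take $z^k,s_k$ as in Definition 2.1 and put $y^k=\bar x+s_k(z^k-z)$. Then $y^k\to\bar x$ and $y^k+s_kz\in Q^i$, so (2.1) gives, for large $k$,
$$\frac{f_i(y^k+s_kz)-f_i(y^k)}{s_k}\ge\frac{f_i(\bar x)-f_i(y^k)}{s_k}\ge-L\|z^k-z\|\longrightarrow0 .$$
Thus $T(Q^i;\bar x)$ lies in $H=\{z:f_i^0(\bar x,z)\ge0\}$. In case (b), $f_i^0(\bar x,\cdot)$ is linear, so $H$ is closed and convex. Hence $C(\bar x)\subseteq H$ in both cases.

The nonempty convex set $A_i+K_i$ is closed, since $A_i$ is compact and $K_i$ is closed. Let $w$ be its point of least norm. For any $d$ in this set, letting $s\to0^+$ in $\|w+s(d-w)\|^2\ge\|w\|^2$ gives $\langle d,w\rangle\ge\|w\|^2$. That is,
$$\langle\xi+r\eta,-w\rangle\le-\|w\|^2\qquad\text{for all }\xi\in A_i,\ \eta\in K_i,\ r\ge0 .$$
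Taking $r=0$ gives $\langle\xi,-w\rangle\le-\|w\|^2$, and letting $r\to\infty$ gives $\langle\eta,-w\rangle\le0$. Therefore $-w\in C(\bar x)\subseteq H$, and by Lemma 2.1,
$$0\le f_i^0(\bar x,-w)=\max_{\xi\in A_i}\langle\xi,-w\rangle\le-\|w\|^2 .$$
So $w=0$, that is, $0\in A_i+K_i$.

For each $i$, we have now written $0$ as a nonnegative combination of points of $A_1,\dots,A_p,B$ in which a point of $A_i$ has coefficient $1$. Add these $p$ relations, and use convexity to merge the terms taken from each $A_i$. This gives
$$\sum_{i=1}^p\lambda_i\xi_i+\zeta=0\qquad\text{with }\lambda_i\ge1,\ \xi_i\in A_i,\ \zeta\in\operatorname{cone}B .$$
Dividing by $\lambda=\sum_i\lambda_i$ and applying Lemma 2.2 to $\zeta/\lambda$ yields (3.1). $\square$

The rest of this section comments on the statement and is not needed for the proof.

**Remark 3.1** The bound $\nu\le n$ cannot be lowered. Take $p=m=1$, $X=\mathbb R^n$, $f_1(x)=x_1+\dots+x_n$, $g_t(x)=-x_t$ for $t=1,\dots,n$, and $\bar x=0$. Then $f_1(x)\ge\|x\|$ on $\Omega$, the cone $K_1$ is closed, and $C(0)=\{0\}$. So the theorem applies, and (3.1) needs all $n$ constraints.

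**Remark 3.2** Minimality entered only through the inequality $f_i\ge f_i(\bar x)$ on $Q^i$. With the other hypotheses unchanged, the proof therefore works for any sets $Q^i$ having this property. Taking all $c_j=0$ covers efficient solutions. It also covers *strict* minimizers of order $m$, for which no feasible point satisfies all the inequalities (2.2) strictly, provided $Q^i$ is defined by the strict form of (2.2). This is the variant announced in [7, Remark 3.1], with the exponent $m$, which is missing there, restored.

**Remark 3.3** The definition of "Lipschitz at $\bar x$" displayed in [7] is a pointwise inequality like (2.1). That paper also takes the conclusions of Lemma 2.1 as standing facts and uses them in its proof, which is why we read the term in Clarke's sense. Our proof needs only (2.1) and those conclusions, and only for the objectives, so it applies under the conventions of [7] as well. The next example shows that the pointwise inequality alone would not make the statement true.

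**Example 3.1** Let $\rho=k$ on $[2^{-k},2^{-k}+4^{-k}/k]$ for $k=1,2,\dots$, let $\rho=0$ elsewhere, and put $\psi(s)=\int_0^s\rho$. Then $\psi$ is bounded and nondecreasing, vanishes for $s\le0$, satisfies $\psi(s)\le|s|$, and is Lipschitz near each $s\ne0$. Let $X$ be the open unit ball of $\mathbb R^3$, let $p=1$ and $\bar x=0$, and set
$$\sigma(x)=x_3+\sqrt{x_1^2+x_2^2},\qquad f_1(x)=x_1+\|x\|^2+\psi(\sigma(x)),$$
$$g_1(x)=-x_2-x_3,\qquad g_2(x)=x_1^2 .$$
These functions satisfy the pointwise Lipschitz inequality at every point of $X$. On $\Omega=\{x\in X:x_1=0,\ x_2+x_3\ge0\}$ we have $f_1(x)\ge\|x\|^2$, so $0$ is a semi-strict minimizer of order $2$.

If $\sigma(z)\le0$, then $\psi(\sigma(y+sz))\le\psi(\sigma(y))$ for $s>0$ by sublinearity of $\sigma$, with equality at $y=0$. Hence $f_1^0(0,z)=z_1$. If $\sigma(z)>0$, the unbounded slopes of $\psi\circ\sigma$ along the ray through $z$ give $f_1^0(0,z)=+\infty$. Consequently
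$$\partial f_1(0)=\Big\{\xi:\xi_3\ge\sqrt{(\xi_1-1)^2+\xi_2^2}\Big\},$$
$$K_1=\operatorname{cone}\{(0,-1,-1)\},\qquad C(0)=\operatorname{cone}\{(0,1,-1)\}.$$
Thus $K_1$ is closed, and (a) holds because $Q^1=\Omega$. But (3.1) would require $(0,v,v)\in\partial f_1(0)$ for some $v\ge0$, that is, $v\ge\sqrt{1+v^2}$, which is impossible.

## 4 Conclusions

For locally Lipschitz data and closed cones $K_i$, Yu's necessary condition follows by showing that the point of $\partial f_i(\bar x)+K_i$ nearest to the origin is the origin itself. The same argument handles the generalized Abadie qualification and, for strictly differentiable objectives, the generalized Guignard qualification. It needs no theorem of the alternative, and it gives a multiplier rule with at most $n$ constraints, which is best possible.
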